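# Inference for Moment Inequalities: Exact Size after Any Moment Selection Rule in the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment selection tests discard inequalities that look slack. Their size is usually justified by a diverging threshold, a Bonferroni bound or a numerical search. This paper dispenses with all three in the normal model with a known nonsingular correlation matrix. It shows that a least favorable test of size $\alpha$ based on a convex, monotone statistic is a conditional test. The sample space splits into line segments that point in directions of empirical likelihood tilting, and the test has level $\alpha$ on almost every segment. Truncating the segments yields, for any selection rule and any number of inequalities, a test that is valid given the selected set. Its conditional rejection probability is exactly $\alpha$ when the selected moments bind. For $\alpha\le1/3$, its disagreement with the oracle test vanishes with the probability of a selection error, at a rate free of the dimension, the correlations and the mean. The exact test requires solving an optimal transport problem, but a conservative version has a closed form. The paper also shows that the customary calibration over means with entries $0$ and $+\infty$ can leave a constrained moment selection test with size arbitrarily close to one.

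## 1 Introduction

Moment inequalities arise in entry games, in models with interval data and in many other partially identified problems (e.g., Manski and Tamer, 2002; Ciliberto and Tamer, 2009). Confidence sets are built by testing each parameter value in turn. In large samples each test reduces to the problem

$$X\sim N(\mu,\Omega),\qquad H_0:\mu\ge0\quad\text{versus}\quad H_1:\mu\not\ge0, \tag{1.1}$$

where $X$ collects $J$ studentized sample moments.

Generalized moment selection (GMS; Andrews and Soares, 2010) drops moment $j$ from the critical value when $X_j$ exceeds a threshold $\kappa$. Constrained moment selection (CMS; Tabri and Walker, 2020) applies the threshold after the sample has been tilted into the null. The theory of both procedures lets $\kappa\to\infty$, which makes the effect of selection on size disappear. In applications $\kappa$ is about 2, and the effect remains. Tabri and Walker aim at better finite-sample inference that stays feasible for large $J$. They leave the choice of $\kappa$ open, and their evidence on finite-sample size comes from simulations.

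The literature controls size at a finite threshold in three ways.

* Andrews and Barwick (2012) add a constant to the critical value. They compute it for $J\le10$, using the conjecture that the worst null mean has entries $0$ and $+\infty$.
* Romano, Shaikh and Wolf (2014) use a Bonferroni bound. It gives up a fixed part of the level, however clear the selection is.
* Conditional tests are available for particular pairs of rule and statistic. Following Wollan and Dykstra (1986), Al Mohamad et al. (2020) and Cox and Shi (2023) use the likelihood ratio statistic and condition on the active constraints, which is CMS at $\kappa=0$. Andrews, Roth and Pakes (2023) condition on the most violated moment. For independent moments, Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020) condition on the GMS selection.

Conditioning in general faces an obstacle: after selection, $\mu=0$ need not be least favorable. For example, take $\Omega=I_2$, condition on $X_1+X_2\le0$, and let $\mu=(m,0)$ with $m\to\infty$. Then $X_2\to-\infty$, so the usual statistics exceed any fixed critical value. Selective inference (Fithian, Sun and Taylor, 2014; Lee et al., 2016) avoids this for a scalar hypothesis by restricting the data to a line. A test of many inequalities comes with no evident line.

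This paper shows that such lines exist for every convex, monotone statistic. Theorem 1 partitions the sample space into segments with directions $-\Omega\lambda$, $\lambda\ge0$. On each segment the least favorable test is the one-sided level $\alpha$ test of the single inequality $\lambda'\mu\ge0$. The vectors $\Omega\lambda$ are exactly the displacements used by the constrained estimator of Tabri and Walker in this model. Three results follow.

1. Every selection rule admits an exact conditional test, for every $J$ and nonsingular $\Omega$. A truncated normal formula gives a conservative version (Theorem 2).
2. For $\alpha\le1/3$, exactness costs nothing in the limit whenever selection is consistent. This holds under the null and under every alternative, with $J$ growing at any rate (Theorem 3). Andrews, Kitagawa and McCloskey (2024) prove a property of this kind for a scalar target.
3. For fixed $J$ and the usual statistics, the closed-form test is uniformly asymptotically valid with non-normal data and a *fixed* threshold (Theorem 4).

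Theorem 5 shows that the numerical correction cannot replace these results. With the modified method of moments statistic, the conjecture on the worst null mean fails for GMS with two inequalities. For CMS with that statistic and enough inequalities, the corrected test can have size arbitrarily close to one, at any threshold and with nonnegative correlations.

The partition in Theorem 1 is the needle decomposition of Klartag (2017), which develops the localization method of Lovász and Simonovits (1993). Those results do not restrict the directions of the needles, and so give nothing for a composite null. The new step is Lemma C.2, which shows that monotonicity of the test forces the needles into the cone of tilting directions. Its comparison of a potential with its own translate is in the spirit of Caffarelli (2000).

Section 2 describes the model and the procedures, and Section 3 contains the main results. Section 4 examines the numerical size correction, and Section 5 concludes. Proofs are in the Appendix.

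Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. We write $a_\pm=\max\{\pm a,0\}$, $|v|$ for the Euclidean norm, and $\|v\|=(v'\Omega^{-1}v)^{1/2}$.

## 2 Setup

### 2.1 Moment Inequality Model and Test Statistic

Except in Section 3.4, the model is (1.1) with $\Omega$ a known nonsingular correlation matrix, and $P_\mu$ is the law of $X$. Fix $\alpha\in(0,1/2)$ and let $\mathcal J=\{1,\dots,J\}$. Each nonempty $I\subseteq\mathcal J$ has a statistic $T_I$, a least favorable critical value $c_I$, and a rejection region $R_I=\{x\in\mathbb R^J:T_I(x)>c_I\}$.

**Assumption S.** *$T_I$ is a real-valued convex function of $x_I$, it is nonincreasing in each coordinate, and $P_0(R_I)=\alpha$.*

The assumption holds for $\max_{j\in I}(-x_j)$. It also holds for the modified method of moments (MMM) and quasi-likelihood ratio (QLR) statistics,

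$$\sum_{j\in I}(x_j)_-^2\qquad\text{and}\qquad\min_{t\ge0}\,(x_I-t)'\Omega_{II}^{-1}(x_I-t).$$

### 2.2 GMS and CMS Procedures

A *selection rule* is any Borel map $\hat I$ from $\mathbb R^J$ to the subsets of $\mathcal J$. Let $E_I=\{x:\hat I(x)=I\}$. For $\kappa>0$, the GMS and CMS rules are

$$\hat I(x)=\{j:x_j\le\kappa\}\qquad\text{and}\qquad\hat I(x)=\{j:\acute\mu_j(x)\le\kappa\},$$

where $\acute\mu(x)=\arg\min_{t\ge0}\|x-t\|$. This estimator is the normal-model form of the constrained empirical likelihood mean. The Karush–Kuhn–Tucker conditions give $\acute\mu(x)=x+\Omega\lambda$ for some $\lambda\ge0$.

The *uncorrected test* $\psi$ rejects when $X\in R_{\hat I(X)}$. It computes the statistic from the selected moments. For GMS with MMM and for CMS with QLR, this equals the statistic computed from all moments. All tests in Section 3 accept when $\hat I=\emptyset$.

## 3 Main Results

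### 3.1 Least Favorable Tests Are Conditional Tests

Let $\Lambda_I=\{\lambda\in\mathbb R_+^J:\lambda_j=0\text{ for }j\notin I\}$.

**Definition 1.** A *tilting segment* for $I$ is a set $\ell=\{x_0-t\Omega\lambda:t_-<t<t_+\}$, where $\lambda\in\Lambda_I$, $\lambda'\Omega\lambda=1$ and $-\infty\le t_-<t_+\le\infty$.

We identify a point of $\ell$ with its coordinate $t$, which is arc length in the norm $\|\cdot\|$.

**Theorem 1.** *Suppose Assumption S holds, and fix a nonempty $I$. Up to a null set, $\mathbb R^J$ can be partitioned into tilting segments $\ell$ for $I$, and $P_0$ can be disintegrated into conditional distributions $Q_\ell$, so that for almost every $\ell$:*

1. *$Q_\ell$ has a density $e^{-\Psi(t)}$ on $(t_-,t_+)$, with $\Psi$ smooth and $\Psi''\ge1$.*
2. *$R_I\cap\ell=\{t>q_\ell\}$, where $q_\ell$ is the $1-\alpha$ quantile of $Q_\ell$.*
3. *Under any $P_\mu$, the conditional distribution $Q_{\ell,\mu}$ has density proportional to $e^{-\Psi(t)-t\lambda'\mu}$.*

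*Proof.* See Appendix B.1.

Given its segment, the data depend on $\mu$ only through the scalar $\lambda'\mu$, which is nonnegative under the null. A one-parameter exponential family keeps its monotone likelihood ratio under any truncation. This is why $\mu=0$ remains least favorable after selection, once we condition on the segment.

### 3.2 Finite-Sample Size Results

Suppose $\hat I(x)=I\ne\emptyset$, and let $x$ have coordinate $t$ on its segment $\ell$ for $I$. The *exact test* is

$$\psi^*=1\{p^*<\alpha\},\qquad p^*(x)=\frac{Q_\ell\big(E_I\cap[t,\infty)\big)}{Q_\ell(E_I)}. \tag{3.1}$$

Finding the segments requires solving an optimal transport problem. The second test needs only two distances:

$$\xi(x)=\inf\{\|y-x\|:y\notin R_I\},\qquad\Delta(x)=\inf\{\|\Omega\lambda\|:\lambda\in\Lambda_I,\ \hat I(x+\Omega\lambda)\ne I\}.$$

The first is the distance to the acceptance region. It solves a convex program, and for QLR it equals $(T_I^{1/2}-c_I^{1/2})_+$. The second is the smallest tilt that changes the selection. For any Borel function $d$ with $0\le d\le\Delta$, the *closed-form test* is

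$$\psi^\circ=1\{p^\circ<\alpha\},\qquad p^\circ=\frac{\bar\Phi(z_\alpha+\xi)}{\bar\Phi(z_\alpha+\xi-d)}. \tag{3.2}$$

Set $p^*=p^\circ=1$ when $\hat I=\emptyset$. Since $|v_j|\le\|v\|$ and $\acute\mu$ is nonexpansive in $\|\cdot\|$, one may take

$$d=\min_j|x_j-\kappa|\ \text{ for GMS},\qquad d=\min_j|\acute\mu_j-\kappa|\ \text{ for CMS}. \tag{3.3}$$

**Theorem 2.** *Suppose Assumption S holds, and let $\hat I$ be any selection rule.*

1. *Let $I\ne\emptyset$ and $P_0(E_I)>0$. Then $P_\mu(\psi^*=1\mid\hat I=I)$ is at most $\alpha$ if $\mu_I\ge0$, equal to $\alpha$ if $\mu_I=0$, and at least $\alpha$ if $\mu_I\le0$.*
2. *$\sup_{\mu\ge0}P_\mu(\psi^*=1)\le\alpha$. Equality holds, at $\mu=0$, if the rule never selects the empty set.*
3. *Almost everywhere, $p^*\le p^\circ$ on $\{\xi>0\}$ and $\psi^\circ\le\psi^*$. Hence the upper bounds in parts 1 and 2 hold for $\psi^\circ$.*

*Proof.* See Appendix B.2.

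With QLR, the closed-form test adds to $c_I^{1/2}$ an amount that depends only on $\alpha$ and $d$. At $\alpha=0.05$ the amount is about $1.54$, $0.30$, $0.05$ and $0.005$ for $d=1,2,3$ and $4$. The same function serves for every $J$, $\Omega$ and rule. If the rule selects the smallest moment and $d=\Delta$, then (3.2) is the conditional test of Andrews, Roth and Pakes (2023) without nuisance parameters.

**Remark 1.** The choice $d=\Delta$ can be much better than (3.3). Suppose CMS retains one moment $j$ and $x_j<-z_\alpha$. Then $\acute\mu$ is constant between $x$ and $\acute\mu(x)$, so $\Delta\ge|x_j|$ and $p^\circ\le2\Phi(x_j)$ for every $\Omega$. GMS has no such bound, because a small tilt can bring back a negatively correlated moment that was only just discarded.

**Remark 2.** Suppose every $T_I$ is invariant under translations by a subspace $\mathcal V$, as when linear nuisance parameters are profiled out. Lemma C.2, applied to $\pm v$ for $v$ in a basis of $\mathcal V$, gives $\lambda'v=0$. The size bounds then extend to all $\mu\in\mathbb R_+^J+\mathcal V$.

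### 3.3 Power Comparison with Uncorrected and Oracle Tests

For $r>0$, let $M_r$ be the set of points $x$ such that $\hat I$ is constant on $\{y:\|y-x\|\le r\}$. For GMS and CMS it contains $\{d>r\}$, with $d$ as in (3.3). An oracle that knows which set $I$ to use rejects on $R_I$.

**Theorem 3.** *Suppose Assumption S holds, $\alpha\le1/3$, and $\hat I$ is any selection rule. Fix $\mu\in\mathbb R^J$ and a nonempty $I$, and let $\varepsilon=P_\mu(\hat I\ne I)$.*

1. *If $\mu_I=0$, then $P_\mu(\psi^*\ne\psi,\ \hat I=I)\le(1-\alpha)\varepsilon$.*
2. *For every $r>0$,*
$$P_\mu(\psi^*\ne\psi)\le P_\mu(X\notin M_r)+2\bar\Phi(r-z_{\alpha/2}).$$
3. *Whatever the shape of the selection events,*
$$P_\mu\big(\psi^*\ne1\{X\in R_I\}\big)\le\frac4\alpha\exp\Big\{-\sqrt{\tfrac\alpha2\ln(1/\varepsilon)}\Big\}.$$

*Proof.* See Appendix B.3.

Parts 2 and 3 hold for every $\mu$, and their constants do not involve $J$, $\Omega$ or the statistic. The rate in part 3 is slow, and its use is qualitative. Along any sequence of problems in which the rule finds a set $I$ with probability tending to one, the powers of the exact test and the oracle merge. Size control needs no such condition.

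These bounds give no protection when the selection is uncertain. Near the boundary of a selection event, conditioning can lower power, and it can also make $\psi^*$ reject when $\psi$ accepts. The test $\psi\psi^*$ removes the second effect and keeps level $\alpha$.

### 3.4 Asymptotic Size Results

Let $g(W_i,\theta)\in\mathbb R^J$, $i\le n$, be i.i.d. under $F$, with $J$ fixed. Let $\mathcal F$ be the set of pairs $(\theta,F)$ that satisfy the following conditions for fixed positive constants $\epsilon$, $\delta$ and $M$:

* $E_Fg\ge0$, and each variance $\sigma_j^2$ is positive and finite.
* The correlation matrix of $g$ has determinant at least $\epsilon$.
* $E_F|(g_j-E_Fg_j)/\sigma_j|^{2+\delta}\le M$ for every $j$.

Let $X_n$ be the vector of $t$-statistics $n^{1/2}\hat g_{n,j}/\hat\sigma_{n,j}$, and let $\hat\Omega_n$ be the sample correlation matrix. The test $\psi_n^\circ(\theta)$ is (3.2)–(3.3) evaluated at $(X_n,\hat\Omega_n)$. It accepts if $\hat\Omega_n$ is undefined or singular. For CMS, this uses the Euclidean version of the empirical likelihood tilt.

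**Theorem 4.** *For the MMM or QLR statistic, the GMS or CMS rule, and any fixed $\kappa>0$,*

$$\limsup_{n\to\infty}\sup_{(\theta,F)\in\mathcal F}P_F\big(\psi_n^\circ(\theta)=1\big)\le\alpha.$$

*Proof.* See Appendix B.4.

Inverting the test therefore gives a uniformly valid confidence set.

## 4 Maximum Null Rejection Probabilities

Consider the test that rejects when $T_{\mathcal J}>c_{\hat I}+\eta$, where $c_\emptyset=0$. Call it *vertex corrected* if $\eta$ is the smallest nonnegative constant that makes the rejection probability at most $\alpha$ for all $\mu\in\{0,+\infty\}^J$, at the true $\Omega$. A moment with infinite mean is deleted from the problem. Corrections of this form underlie the procedure of Andrews and Barwick (2012) and the power comparisons of Tabri and Walker (2020).

**Theorem 5.** *Let the statistic be MMM.*

1. *Let $J=2$, with correlation $\rho$, and let $\kappa>z_{\alpha/2}$. At the null mean $(0,\kappa-z_\alpha)$, the rejection probability of the vertex-corrected GMS test has lower limit at least $\alpha+\bar\Phi(\kappa)$ as $\rho\downarrow-1$.*
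2. *For every $\kappa>0$ and $\varepsilon>0$, there exist $J$, a nonsingular correlation matrix with nonnegative entries, and $\mu\ge0$, at which the vertex-corrected CMS test rejects with probability above $1-\varepsilon$.*

*Proof.* See Appendix B.5.

At $\alpha=0.05$ and $\kappa=(\ln50)^{1/2}$, the bound in part 1 is about $0.074$. Part 2 concerns the correlation structure under which CMS shows its largest simulated gains. In the example, tilting lifts a group of moments to just below the threshold, and a small amount of slackness then removes the whole group from the critical value. The vertices miss this configuration. The example needs a large $J$, and the theorem makes no claim about the tabulated test that Andrews and Barwick recommend.

## 5 Conclusion

In the normal model, least favorable tests with convex, monotone statistics are conditional tests along tilting segments. This structure gives exact size after any selection rule, together with a closed-form correction that is easy to compute for large $J$.

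The paper does not show that these tests are more powerful than those of Romano, Shaikh and Wolf (2014) or Cox and Shi (2023) at every alternative, and it contains no simulation study. Efficient computation of the exact test for large selected sets remains open. So does the choice of the selection rule, which can now be made on grounds of power alone.

# Appendix

## A Outline

Section B proves Theorems 1–5. Section C contains four lemmas, none of which depends on Section B. Lemmas C.1 and C.2 construct the segments and determine their directions. Lemmas C.3 and C.4 concern truncation on a single segment.

## B Proofs of Theorems

### B.1 Theorem 1

**Outline.** We transport Gaussian mass from the acceptance region to the rejection region. The transport rays are the segments. Monotonicity determines their directions, and convexity makes the rejection region an upper tail. The case $J=1$ is immediate, so let $J\ge2$.

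**Step 1.** Use the coordinates $z=\Omega^{-1/2}x$, in which $P_0$ is the standard normal law $\gamma$. Let $R$ be the image of $R_I$, let $A=R^c$, and let $f=1_R-\alpha$. The set $A$ is closed and convex, $f$ never vanishes, and $\int f\,d\gamma=0$.

Take $u$, $\pi$ and the rays from Lemma C.1, and orient each ray so that $u$ increases. The rays cover almost all of $\mathbb R^J$. For almost every ray, part 1 holds and $Q_\ell(R)=\alpha$. By (C.1), $\nabla u$ equals the unit direction $e$ of the ray at every point of the ray where $u$ is differentiable.

**Step 2.** Let $v_j$ be the $j$th column of $\Omega^{-1/2}$. The function $f$ is nonincreasing in direction $v_j$ for every $j$, and also in direction $-v_j$ for $j\notin I$. By Lemma C.2, almost everywhere on $A$ we have $v_j'\nabla u\le0$, with equality for $j\notin I$.

Almost every ray has $Q_\ell(A)>0$ and therefore contains such a point. Hence $\lambda=-\Omega^{-1/2}e$ lies in $\Lambda_I$ and satisfies $\lambda'\Omega\lambda=1$. In the original coordinates the ray has direction $\Omega^{1/2}e=-\Omega\lambda$, so it is a tilting segment.

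**Step 3.** The second marginal of $\pi$ is $(1-\alpha)1_R\gamma$. So for almost every $y\in R$, the function $u$ is differentiable at $y$ and some $x\in A$ satisfies $u(y)-u(x)=|y-x|$. By (C.1), $x$ lies behind $y$ on the straight line containing the ray of $y$. Since $A$ is convex and $y\notin A$, no point of $A$ lies ahead of $y$ on that ray.

On almost every ray, $A\cap\ell$ is an interval of mass $1-\alpha$. We have just shown that the part of $\ell$ before this interval has mass zero. Since $\ell$ is open and the density is positive, that part is empty. As $A$ is closed, part 2 follows.

**Step 4.** The ratio $dP_\mu/dP_0$ is proportional to $\exp(\mu'\Omega^{-1}x)$. At $x=x_0-t\Omega\lambda$ this is proportional to $e^{-t\lambda'\mu}$, which gives part 3. ∎

### B.2 Theorem 2

**Outline.** We condition on the segment and the selection event, and then apply Lemma C.3.

**Step 1.** Fix $I$ and take $t=u$ as the coordinate on every segment. For each $s$, the quantity $Q_\ell(E_I\cap\{u\ge s\})$ is a conditional probability, and it is continuous in $s$. Thus $p^*$ is measurable. Segments with $Q_\ell(E_I)=0$ contribute no mass to $E_I$.

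On the other segments, $p^*$ is nonincreasing in $t$ and uniform under $Q_\ell(\cdot\mid E_I)$. By Theorem 1, the density of $Q_{\ell,\mu}(\cdot\mid E_I)$ relative to this law is proportional to $e^{-t\lambda'\mu}$. The conditional probability of $\{p^*<\alpha\}$ is therefore at most $\alpha$ if $\lambda'\mu\ge0$, and at least $\alpha$ if $\lambda'\mu\le0$. Since $\lambda\in\Lambda_I$, averaging over segments proves part 1. Summing over $I$ proves part 2. The argument also shows that $\{p^*=\alpha\}$ is a null set.

**Step 2.** Let $x\in E_I$ have coordinate $t$, with $\xi>0$. The point $q_\ell$ is outside $R_I$, so $t-q_\ell\ge\xi$. The normal score of Lemma C.3 satisfies $z(q_\ell)=z_\alpha$ and $z'\ge1$. Hence $z(t)\ge z_\alpha+\xi$.

For $0\le s<d$, the point with coordinate $t-s$ is $x+s\Omega\lambda$, which lies in $E_I$ because $d\le\Delta$. Lemma C.3 gives

$$p^*\le\frac{\bar\Phi(z(t))}{\bar\Phi(z(t)-d)}\le p^\circ.$$

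If $\xi=0$, then $p^\circ\ge\alpha$ and $\psi^\circ=0$. This proves part 3. ∎

### B.3 Theorem 3

**Outline.** Each bound is proved on one segment and then averaged. Write $Q=Q_\ell$, $E=E_I$, $R=R_I$ and $p(t)=Q([t,\infty))=\bar\Phi(z(t))$. Then $R=\{p<\alpha\}$ on $\ell$. Under $Q_{\ell,\mu}$, the variable $p$ has a monotone density on $(0,1)$.

**Step 1.** If $\mu_I=0$, then $Q_{\ell,\mu}=Q$. On $E$ the two tests reject on nested upper tails, with masses $\alpha Q(E)$ and $Q(E\cap R)$. Because $Q(R)=\alpha$, these masses differ by

$$|Q(E^c\cap R)-\alpha Q(E^c)|\le(1-\alpha)Q(E^c).$$

Averaging proves part 1.

**Step 2.** Let $b=\bar\Phi(r-z_{\alpha/2})$. We may assume $b\le1/2$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(s+s')\le2\bar\Phi(s)\bar\Phi(s')$ for $s,s'\ge0$, so $\bar\Phi(r)\le\alpha b$. Define $z_1$ and $z_2$ by

$$\bar\Phi(z_1)=\alpha(1-b),\qquad\bar\Phi(z_2)=\alpha(1+b).$$

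Then $0\le z_2<z_1\le z_{\alpha/2}$. Consider a point of $E\cap M_r$ with normal score $z$, and apply Lemma C.3.

* If $z>z_1$, then $p^*<\bar\Phi(z_1)/\bar\Phi(z_1-r)\le\alpha$, so both tests reject.
* If $z<z_2$, then $p^*\ge1-\Phi(z_2)/\Phi(z_2+r)\ge\bar\Phi(z_2)-\bar\Phi(r)\ge\alpha$, so both accept.

A disagreement in $E\cap M_r$ therefore requires $p\in B=[\alpha(1-b),\alpha(1+b)]$.

If the segment contains such a disagreement, then $E$ contains all points whose scores are within $r$ of it. In particular, $E$ contains $\{p\in B'\}$, where $B'=[\alpha b,1-b]\supseteq B$. Since the density of $p$ is monotone,

$$Q_{\ell,\mu}(p\in B)\le\frac{2\alpha b}{\min\{\alpha,(1-\alpha)(1-b)\}}\,Q_{\ell,\mu}(p\in B')\le2b\,Q_{\ell,\mu}(E).$$

Averaging gives $P_\mu(\psi^*\ne\psi,\ X\in E_I\cap M_r)\le2bP_\mu(E_I)$. This holds for every nonempty $I$, and summing proves part 2.

**Step 3.** If $\varepsilon=0$, the two tests in part 3 agree almost surely, and if $\varepsilon=1$ the bound is trivial. Otherwise let $L=\ln(1/\varepsilon)$. By Markov's inequality, the segments with $Q_{\ell,\mu}(E^c)>\varepsilon^{1/2}$ have $P_\mu$-probability at most $\varepsilon^{1/2}$. Applying Lemma C.4 to the other segments bounds the probability in part 3 by

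$$\varepsilon+\varepsilon^{1/2}+(e/\alpha)\,e^{-\sqrt{\alpha L/2}}.$$

Since $\sqrt{\alpha L/2}\le L/2+\alpha/4$, the first two terms sum to at most $2e^{\alpha/4}e^{-\sqrt{\alpha L/2}}$. Finally, $2e^{\alpha/4}+e/\alpha\le4/\alpha$. ∎

### B.4 Theorem 4

**Outline.** The function $p^\circ$ is continuous, so Theorem 2 passes to the limit.

**Step 1.** For both statistics, the null distribution function is continuous and strictly increasing on $(0,\infty)$, and $c_I>0$. Thus $c_I$ is continuous in $\Omega$.

For fixed $I$, the distance $\xi$ is continuous in $(x,\Omega)$. For QLR this follows from its formula. For MMM it holds because the acceptance region is $c_I^{1/2}$ times a fixed closed convex set.

The function $d$ in (3.3) is continuous, and $\hat I$ is locally constant where $d>0$. Also, $p^\circ\to1$ as $d\to0$ with $\xi$ bounded. Hence $p^\circ$ is continuous in $(x,\Omega)$ for nonsingular $\Omega$.

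**Step 2.** Take a subsequence of sample sizes and parameters in $\mathcal F$ that attains the limit superior. Along a further subsequence, $n^{1/2}E_Fg_j/\sigma_j\to h_j\in[0,\infty]$, and the correlation matrices converge to a nonsingular $\Omega$. Let $B=\{j:h_j<\infty\}$. The law of large numbers and the Lyapunov central limit theorem for triangular arrays give

$$\hat\Omega_n\to_p\Omega,\qquad X_{n,B}\to_dN(h_B,\Omega_{BB}),\qquad X_{n,j}\to_p\infty\ \text{ for }j\notin B.$$

The projection that imposes only the constraints in $B$ moves $X_n$ by $O_p(1)$. With probability approaching one it is feasible, and so equals $\acute\mu$. Thus, with probability approaching one, either rule gives the same $\hat I$, $d$ and $\xi$ as it would from the moments in $B$ alone. If $B=\emptyset$, the rejection probability tends to zero.

**Step 3.** If $B\ne\emptyset$, Step 1 and the portmanteau theorem bound the limit superior by $P_{h_B}(p^\circ\le\alpha)$ in the normal model for $B$. Since $d<\infty$, the inequality $p^\circ\le\alpha$ forces $\xi>0$. By Theorem 2 it then implies $p^*\le\alpha$ almost surely, and this event has probability at most $\alpha$. ∎

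### B.5 Theorem 5

**Outline.** Step 1 proves part 1. Steps 2 and 3 construct a block of moments that is worse at a finite null mean than at every vertex. Step 4 replicates the block.

**Step 1.** At the vertices with an infinite entry, the uncorrected test rejects with probability at most $\alpha$. As $\rho\downarrow-1$, we have $X-\mu\to_d(Z,-Z)$ with $Z$ standard normal, and $c_{\{1,2\}}\to z_{\alpha/2}^2$.

Fix $\eta>0$. At $\mu=0$, the limiting rejection event is contained in

$$\big\{Z^2>\min(\kappa^2,\ z_{\alpha/2}^2+\eta)\big\},$$

which has probability below $\alpha$. The vertex correction therefore tends to zero.

At $\mu=(0,\kappa-z_\alpha)$, the limit of $X$ is $(Z,\kappa-z_\alpha-Z)$. If $Z<-z_\alpha$, only moment 1 is selected. If $Z>\kappa$, only moment 2 is selected. In both cases the statistic strictly exceeds the critical value $z_\alpha^2$. Part 1 follows.

**Step 2.** Let $m=\min\{\kappa,1/4\}$ and $L=\kappa-m/2$. For an integer $k>2\pi L^2$, set

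$$a_0=(1-2\pi L^2/k)^{1/2},\qquad a_1=\dots=a_k=L\sqrt{2\pi}/k.$$

Let $\zeta=(Z_0,\dots,Z_k,U_1,\dots,U_w)$ be standard normal, and let $0<\sigma<1$. A block consists of $k+1$ *base* moments with noises $Z_i$, and $w$ *extra* moments with noises

$$(1-\sigma^2)^{1/2}\sum_ia_iZ_i+\sigma U_l.$$

All variances equal one. The correlation matrix is nonsingular and has nonnegative entries.

Let $V=\sum_ia_i(Z_i)_+$. As $k\to\infty$, $V\to_p(Z_0)_++L$. Fix $k$ so large that

$$P(V>\kappa-m/4)<1/2,\qquad P(V<\kappa-3m/4)<0.02.$$

Then fix $w>25(k+1)$. For one block, define $D(\mu)=E_\mu[T_{\mathcal J}-|\hat I|/2]$. A moment with mean zero contributes half of its probability of being discarded.

**Step 3.** The estimator $\acute\mu$ replaces $\zeta$ by its Euclidean projection $\zeta^*$ onto the set where all moments are nonnegative. Under the null this set contains the origin, so $|\zeta^*|\le|\zeta|$.

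Consider any vertex and an extra moment $l$ with mean zero. There are two cases.

* If no extra constraint is active, $\zeta^*$ is the projection onto the base constraints. Then $Z_i^*\le(Z_i)_+$, and so $\acute\mu_l\le V+\sigma|\zeta|$.
* If an extra constraint $l'$ is active, then $\acute\mu_l=\acute\mu_l-\acute\mu_{l'}\le2\sigma|\zeta|$.

For small $\sigma$, moment $l$ is therefore discarded with probability below $1/2$. At every vertex,

$$D\le D_0:=(k+1)/2+w/4.$$

Now let $\mu^*$ give the base moments mean $0$ and the extra moments mean $m$. When $\sigma|\zeta|<m$, the projection onto the base constraints is feasible, and

$$\acute\mu_l\ge m+(1-\sigma^2)^{1/2}V-\sigma|\zeta|.$$

For small $\sigma$, each extra moment is thus selected with probability below $0.02$. Convexity in $m$ gives $E(Z+m)_-^2\ge1/2-2m/\sqrt{2\pi}>0.3$. Hence $D(\mu^*)\ge0.29w>D_0$. Fix $\sigma$ small enough for both conclusions.

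**Step 4.** Take $N$ independent blocks. Under $\mu=0$, each $T_I$ has mean $|I|/2$ and variance $O(N)$. Chebyshev's inequality gives $c_I=|I|/2+O(N^{1/2})$, uniformly in $I$.

The projection acts block by block. So $T_{\mathcal J}-|\hat I|/2$ is a sum of $N$ independent terms whose variances are bounded uniformly over the null. Chebyshev's inequality now shows that the vertex correction is at most $ND_0+O(N^{1/2})$.

When every block has mean $\mu^*$,

$$T_{\mathcal J}-c_{\hat I}=ND(\mu^*)+O_p(N^{1/2}).$$

The rejection probability therefore tends to one as $N\to\infty$. ∎

## C Technical Lemmas

Let $\gamma$ be the standard normal law on $\mathbb R^J$, with $J\ge2$. A *ray* of a 1-Lipschitz function $u$ is the relative interior of a maximal nondegenerate segment, possibly unbounded, along which $u$ increases at unit speed. Distinct rays are disjoint.

If $u(y)-u(x)=|y-x|>0$, then $u$ increases at unit speed along $[x,y]$. Since $|\nabla u|\le1$, at each point of $[x,y]$ where $u$ is differentiable,

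$$\nabla u=(y-x)/|y-x|. \tag{C.1}$$

**Lemma C.1.** *Let $f$ be bounded and Borel, with $\int f\,d\gamma=0$.*

1. *Some 1-Lipschitz function $u$ maximizes $\int uf\,d\gamma$. There is a measure $\pi$ on pairs $(x,y)$, with marginals $f_-\gamma$ and $f_+\gamma$, such that $u(y)-u(x)=|y-x|$ holds $\pi$-almost everywhere.*
2. *The function $f$ vanishes almost everywhere outside the union of the rays of $u$. On that union, $\gamma$ disintegrates into probability measures $Q_\ell$ on the rays. For almost every ray, $\int f\,dQ_\ell=0$, and $Q_\ell$ has density $e^{-\Psi}$ in arc length, with $\Psi$ smooth and $\Psi''\ge1$.*

Part 1 is Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10). Part 2 is Theorems 1.4 and 1.5 of Klartag (2017), applied to Gaussian space, which satisfies the curvature-dimension condition $CD(1,\infty)$.

**Lemma C.2.** *In Lemma C.1, suppose $f(z+hv)\le f(z)$ for all $z$ and all $h>0$. Then $v'\nabla u\le0$ almost everywhere on $\{f<0\}$.*

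*Proof.* **Outline.** We compare $u$ with its translate. Translating $\gamma$ introduces an exponential factor, whose first-order term gives the sign.

**Step 1.** For $h\in(0,1)$, define the nonnegative functions

$$w_h(z)=h^{-1}\big(u(z+hv)-u(z)\big)_+,\qquad\tilde w_h(z)=w_h(z-hv).$$

Both are bounded by $|v|$. For $\pi$-almost every pair,

$$u(y\pm hv)-u(x\pm hv)\le|y-x|=u(y)-u(x).$$

The plus sign gives $w_h(y)\le w_h(x)$. The minus sign gives $\tilde w_h(y)\ge\tilde w_h(x)$.

**Step 2.** Every $\gamma$-integrable $g$ satisfies $\int gf\,d\gamma=\int[g(y)-g(x)]\,d\pi$. Let $L_h(z)=\exp(hv'z-h^2|v|^2/2)$. Then

$$\begin{aligned}
0\ge\int w_hf\,d\gamma&\ge\int w_h(z)f(z+hv)\,d\gamma(z)=\int\tilde w_hL_hf\,d\gamma\\
&=\int\big[\tilde w_h(y)L_h(y)-\tilde w_h(x)L_h(x)\big]\,d\pi\\
&\ge\int\tilde w_h(x)\big[L_h(y)-L_h(x)\big]\,d\pi.
\end{aligned}$$

The first and last inequalities use Step 1. The second uses the monotonicity of $f$.

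**Step 3.** Divide by $h$ and let $h\downarrow0$. Dominated convergence applies, because $|L_h(z)-1|/h\le C(1+|z|)e^{|v||z|}$ and both marginals of $\pi$ have bounded densities relative to $\gamma$. By Rademacher's theorem, $\tilde w_h(x)\to(v'\nabla u(x))_+$ almost everywhere.

The marginals of $\pi$ are mutually singular, so $x\ne y$ almost everywhere. By (C.1),

$$0\ge\int\big(v'\nabla u(x)\big)_+\,v'(y-x)\,d\pi=\int\big(v'\nabla u(x)\big)_+^2\,|y-x|\,d\pi.$$

Hence $(v'\nabla u)_+=0$ almost everywhere with respect to $f_-\gamma$. ∎

In the last two lemmas, $Q$ is a probability measure on an open interval, with smooth density $q=e^{-\Psi}$ and $\Psi''\ge1$. Its distribution function is $F$, and $p=1-F$. For a Borel set $E$ with $Q(E)>0$, let $p^*(t)=Q(E\cap[t,\infty))/Q(E)$.

**Lemma C.3.** *The normal score $z(t)=\Phi^{-1}(F(t))$ satisfies $z'\ge1$. Let $d\in[0,\infty]$ and $z=z(t)$.*

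1. *If $E$ contains the points of the interval that lie in $(t-d,t]$, then $p^*(t)\le\bar\Phi(z)/\bar\Phi(z-d)$.*
2. *If $E$ contains those that lie in $[t,t+d)$, then $p^*(t)\ge1-\Phi(z)/\Phi(z+d)$.*

*Both bounds are nonincreasing in $z$, and strictly decreasing if $d>0$.*

*Proof.* The first claim is the one-dimensional case of the isoperimetric inequality of Bakry and Ledoux (1996). For a direct proof, let $a=\Psi'(t)$. Integrating $q(t+s)\le q(t)e^{-as-s^2/2}$ over each half-line gives

$$\bar\Phi(z)\le q(t)\,\bar\Phi(a)/\phi(a),\qquad\Phi(z)\le q(t)\,\Phi(a)/\phi(a).$$

The ratio $\bar\Phi/\phi$ is decreasing, and $\Phi/\phi$ is increasing. Use the first inequality if $z\le a$ and the second otherwise. In both cases $q(t)\ge\phi(z)$, which is $z'\ge1$.

In part 1, $E$ therefore contains all points with scores in $(z-d,z]$. Its mass below $t$ is at least $\bar\Phi(z-d)-\bar\Phi(z)$, and its mass above $t$ is at most $\bar\Phi(z)$. This gives the bound, and part 2 is symmetric. The final claim follows from strict log-concavity of $\Phi$. ∎

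**Lemma C.4.** *Let $\tilde Q$ have density proportional to $q(t)e^{\delta t}$, for any $\delta\in\mathbb R$. If $\tilde Q(E^c)\le\varepsilon$, with $\varepsilon\in(0,1)$, then*

$$\tilde Q\big(t\in E:1\{p^*<\alpha\}\ne1\{p<\alpha\}\big)\le(e/\alpha)\exp\big\{-\sqrt{\alpha\ln(1/\varepsilon)}\big\}.$$

*Proof.* **Outline.** Either the truncation removes little mass under $Q$, or both tests reject with high probability under $\tilde Q$.

Assume first that $\delta\ge0$. Let $G$ be the distribution function of $\tilde Q$, and set

$$a=F(G^{-1}(\varepsilon)),\qquad y=1+\ln(1/a).$$

**Step 1.** Since $dQ/d\tilde Q$ is nonincreasing, the Neyman–Pearson lemma gives $Q(E^c)\le a$. Thus $p^*\le p/(1-a)$ and $1-p^*\le(1-p)/(1-a)$. A disagreement requires

$$\alpha(1-a)\le p\le\alpha(1-a)+a. \tag{C.2}$$

Under $\tilde Q$, the variable $p$ has a nonincreasing density. So (C.2) has probability at most

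$$\frac{a}{\alpha(1-a)+a}\le\frac a\alpha=\frac{e^{1-y}}\alpha.$$

**Step 2.** The distribution function of a log-concave density is log-concave. Hence $t(s)=G^{-1}(e^s)$ is convex on $s<0$. The distribution function $H(s)=F(t(s))$ has density proportional to $e^{s-\delta t(s)}$, which is log-concave. Therefore $\ln H$ is concave, with $H(0-)=1$ and $H(\ln\varepsilon)=a$.

It follows that $G(t)\ge\varepsilon^{\alpha/y}$ implies

$$F(t)\ge a^{\alpha/y}>1-\alpha(1-1/y)\ge1-\alpha(1-a),$$

where the last inequality uses $y\le1/a$. This rules out (C.2). The probability of disagreement is therefore also at most $\varepsilon^{\alpha/y}$.

**Step 3.** Use Step 1 if $y\ge\sqrt{\alpha\ln(1/\varepsilon)}$, and Step 2 otherwise. This proves the bound for $\delta\ge0$ and any level in $(0,1)$.

If $\delta<0$, reverse the orientation of the interval. This replaces $p$, $p^*$ and $\alpha$ by $1-p$, $1-p^*$ and $1-\alpha$, and ties have probability zero on $E$. The resulting bound is smaller, because $1-\alpha>\alpha$. ∎
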